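# Exactly Optimal Actions at the Minimax Sample Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Speedy Q-learning uses the simulator of a Markov decision process (MDP) to simulate, without error, an equivalent MDP with a smaller discount factor. We determine how far this idea can be taken and what it costs. Let $\gamma$ be the discount factor, $\beta=1/(1-\gamma)$, and $w=1/(1-\gamma p)$, where $p\ge0$ is a lower bound on the self-loop probabilities. Without regularization, no exact simulation of bounded expected cost can in general lower the discount factor below $1-w+\gamma w$. With entropy regularization at any temperature $\tau>0$, it can be lowered to zero. Our main result is an algorithm that draws an action *exactly* from the optimal policy of an unknown regularized MDP. For $\tau\le\beta/w$ it makes $\tilde O(\beta^3/(w\tau)^2)$ expected simulator calls per state-action pair. Already with two actions, this many calls are needed, up to logarithms, to match the optimal action probabilities within a constant. The algorithm also returns a bounded, exactly unbiased estimate of the optimal Q-function.

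**Index Terms:** Reinforcement learning, stochastic optimal control, exact simulation, sample complexity.

## I. Introduction

In reinforcement learning (RL), an agent must act well in an MDP whose transition probabilities it can only sample. Guarantees for this problem usually have the probably approximately correct (PAC) form: the agent is nearly optimal with high probability. The number of samples grows without bound as the tolerated error tends to zero.

The Generalized Speedy Q-learning (GSQL) algorithm of John, Kamanchi and Bhatnagar [1] contains a step of a different kind. It combines Speedy Q-learning [2] with successive over-relaxation [3], [4], and uses a Bernoulli factory to turn samples of the given MDP into exact samples of an equivalent MDP with a shorter horizon. This raises three questions. How far can exact simulation shorten the horizon? What does it cost? And what do self-loops save once every simulator call is counted?

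We show that without regularization the contraction factor of [1] is the best possible. With entropy regularization the horizon can be removed altogether, so an agent that never learns the model can still act exactly optimally. The expected cost of one exact decision is, up to logarithms, the minimax cost of one roughly correct decision. Self-loops lower this cost by the square of the relaxation parameter.

The construction has two parts. First, we give the samples complex weights, chosen so that low-degree polynomials of the empirical model are unbiased, and we expand the solution of the Bellman equation in a power series. The terms of this series already decay geometrically at the minimax sample size, which makes the bias tiny. Second, on a rare event, we draw more samples and output a correction that cancels the remaining bias. The correction is always a valid probability distribution, and it adds at most five expected samples per state-action pair.

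### A. Related work

Estimating the optimal Q-function to accuracy $\varepsilon$ takes $\tilde\Theta(\beta^3/\varepsilon^2)$ samples per pair [5]. The same rate holds for policy learning [6], [7], and recent work sharpens its logarithmic factor [8]. Our analysis uses the total variance argument of [5], extends the leave-one-out argument of [6] to power series, and is related to the higher-order expansion for policy evaluation in [7]. Regularized MDPs [9] have their own tabular bounds [10] and planners for general state spaces [11]–[13]. These results give approximate answers.

Bernoulli factories [14]–[16] turn coins of unknown bias into coins whose bias is a prescribed function of it. Dughmi et al. [17] sample exactly from exponential weights over unknown means, which is the one-step case of our problem. Our correction scheme builds on the reverse-martingale formulation of [18] and on the corrected Bernstein polynomials of Lorentz used in [19]. Repairing an approximate sampler by a rare expensive branch is familiar when the target distribution is known [20]. Here it is unknown.

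Bias reduction by Taylor expansion and sample splitting is studied in [21], and complex perturbations remove Gaussian bias in [22]. Our weights come from the zeros of the truncated exponential, which also give complex step sizes for differential equations [23].

To our knowledge, no earlier work samples the optimal regularized policy exactly at a cost polynomial in $\beta$ and $1/\tau$.

### B. Our Contributions

- We give exactly unbiased estimates of the optimal regularized policy and Q-function, with $\tilde O(\beta^3/(w\tau)^2)$ expected calls per pair when $\tau\le\beta/w$ (Theorem 1).
- We prove a matching lower bound, which holds even for approximate samplers (Theorem 2).
- We identify the infimum of the discount factors reachable by exact simulation, with and without regularization (Theorem 3).

## II. Background

Consider an MDP $(S,A,P,R,\gamma)$ with finite $S$ and $A$, $|A|\ge2$, known rewards $R(i,a)\in[0,1]$, and $\gamma\in(0,1)$. Write $y=(i,a)$ for a state-action pair, $d=|S||A|$, and $\beta=1/(1-\gamma)$. The kernel $P$ is a $d\times|S|$ matrix with rows $P_y$. A *call* at $y$ returns an independent sample from $P_y$.

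Fix a temperature $\tau>0$ and a known reference policy $\pi_{\rm ref}$ with positive entries. The agent pays $\tau$ times the relative entropy of its action distribution from $\pi_{\rm ref}$ at each step. The optimal values and policy satisfy [9]

$$Q^*=R+\gamma PV^*,\qquad V^*(i)=\tau\log\sum_a\pi_{\rm ref}(a|i)e^{Q^*(i,a)/\tau},$$

$$\pi^*(a|i)=\pi_{\rm ref}(a|i)\,e^{(Q^*(i,a)-V^*(i))/\tau}.$$

Both $Q^*$ and $V^*$ take values in $[0,\beta]$. The case $\tau=0$ means the usual equation $V^*(i)=\max_aQ^*(i,a)$.

We write $\|\cdot\|$ for the max-norm of a vector and for the largest absolute row sum of a matrix. The sum of the moduli of all entries of a matrix is $|\cdot|_1$. Absolute values and inequalities between vectors are entrywise.

### A. Over-relaxation

For a known $p\in[0,1)$, let $\mathcal P_p$ be the set of kernels with $P(i|i,a)\ge p$ for all $(i,a)$, and put $w=1/(1-\gamma p)$. The choice $p=0$ covers every MDP.

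Given $p_1\in[0,p]$, define

$$\mu(j|i,a)=\frac{P(j|i,a)-p_1\mathbf 1\{j=i\}}{1-p_1},\qquad w_1=\frac1{1-\gamma p_1},\qquad \gamma_1=1-w_1+\gamma w_1 .$$

This is the auxiliary kernel of [1] with relaxation parameter $w_1$. Note that $\gamma_1=\gamma(1-p_1)w_1$ and $\beta_1:=1/(1-\gamma_1)=\beta/w_1$. Substitution shows that the *relaxed MDP* $(S,A,\mu,R,\gamma_1)$, at the same temperature, has Q-function $Q^*(i,a)-\gamma p_1V^*(i)$ and value function $V^*/w_1$. It therefore has the same optimal policy.

To sample from $\mu$ we use the following result.

**Linear Bernoulli factory** [16, Theorem 1]. *Let $c>1$ and $s\in(0,1)$. From a coin of unknown bias $x\le(1-s)/c$, one can produce a coin of bias $cx$ using at most $9.5c/s$ flips in expectation.*

Apply it with $c=1/(1-p_1)$ to the event that a call at $(i,a)$ leaves $i$. On tails, return $i$. On heads, call until a state other than $i$ appears, and return that state. The result has law $\mu(\cdot|i,a)$, and the last stage contributes at most $c$ expected calls.

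## III. Exact Policy Sampling

### A. Algorithm

**Relaxation.** Take $p_1=\max\{0,1-2/w\}$. Since $1-p\le1/w$ and $1-\gamma\le1/w$, we have $p_1\le p$ and $w/3\le w_1\le w$. If $p_1>0$, the factory applies with $c=w/2$ and $s=1/2$. In all cases a sample of $\mu$ costs at most $10w$ expected calls.

Put $r=R/\tau$ and $B=\max\{1,\beta_1/\tau\}$, and define

$$\mathcal MQ(i)=\log\sum_a\pi_{\rm ref}(a|i)e^{Q(i,a)}.$$

For any kernel $\mu$, let $Q^\mu\in[0,B]^d$ solve $Q=r+\gamma_1\mu\mathcal MQ$, and let $V^\mu=\mathcal MQ^\mu$. For the relaxed kernel,

$$Q^*(i,a)=\tau\big(Q^\mu(i,a)+(w_1-1)V^\mu(i)\big).\tag{1}$$

**Targets.** We encode each quantity of interest as a probability vector $f(\mu)=F(Q^\mu)$.

- For each state $i$, the *policy target* is $F(Q)=\big(\pi_{\rm ref}(a|i)e^{Q(i,a)-\mathcal MQ(i)}\big)_{a\in A}$. These vectors form the *Gibbs policy* of $Q$.
- For each coordinate $v$ of $Q$ or of $\mathcal MQ$, the *value target* is $F(Q)=\big(\frac12+\frac v{4B},\frac12-\frac v{4B}\big)$.

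**Parameters.** Given $\epsilon,\delta\in(0,1]$, put $\ell=\log(2d\beta_1B/(\epsilon\delta))$ and

$$K=\lceil c_1\ell\rceil,\qquad n=K\lceil c_2K^6\beta_1B^2/\epsilon^2\rceil,\qquad N=\lceil (nd)^{c_3}/\delta\rceil .$$

Here $c_2,c_3$ are large absolute constants, and $c_1$ is a large absolute constant chosen after them.

**Main estimate.** Factor $\sum_{k=0}^Kz^k/k!=\prod_{k=1}^K(1+b_kz)$. Let $\omega_1,\dots,\omega_n$ be the numbers $Kb_k/n$, each repeated $n/K$ times. From $2n$ samples $j_{y,t}\sim\mu_y$ at each pair, form

$$\hat\mu_y=\frac1n\sum_{t=1}^ne_{j_{y,t}},\qquad \tilde\mu_y=\sum_{t=1}^n\omega_t\,e_{j_{y,n+t}},$$

where $e_j$ is the $j$th unit vector. For a complex matrix $E$, let $Q(z)=\sum_kQ_kz^k$ be the power series with $Q_0=Q^{\hat\mu}$ that solves

$$Q(z)=r+\gamma_1(\hat\mu+zE)\,\mathcal MQ(z).\tag{2}$$

Each further coefficient takes one linear solve; see (9). Let $\Phi(E)$ be the sum of the coefficients of $z^0,\dots,z^K$ in $F(Q(z))$. Set

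$$Y=\begin{cases}\operatorname{Re}\Phi(\tilde\mu-\hat\mu),&\text{if this vector lies between }0\text{ and }2F(Q_0),\\ F(Q_0),&\text{otherwise.}\end{cases}$$

The entries of $F$ sum to one identically, so $Y$ is a probability vector.

**Corrections.** Let $\chi_{y,j}$ be the matrix whose row $y$ is $e_j-\mu_y$ and whose other rows vanish. Put

$$\mathcal L_yf(\mu)=\sum_j\mu_y(j)\,D^2f(\mu)[\chi_{y,j},\chi_{y,j}].$$

Suppose the pairs are sampled in cyclic order. After $t\ge t_0:=dN$ samples in total, let $N_y(t)$ be the count at $y$, let $\hat\mu^t$ be the empirical kernel, and put

$$g_t=f(\hat\mu^t)-\sum_y\frac{\mathcal L_yf(\hat\mu^t)}{2N_y(t)} .$$

For $t>t_0$, let $\bar g_t$ be the average of $g_{t-1}$ over all ways of deleting one sample from the pair sampled last. Let $\bar g_{t_0}$ be the average of $Y$ over all ways of selecting, in order, $2n$ of the $N$ samples at each pair.

Put $\lambda_{t_0-1}=1/N$, and for $t\ge t_0$ put

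$$\lambda_t=\frac1{2N}\Big(\frac{t_0}t\Big)^{3/2},\qquad \rho_t=(1-\lambda_t)g_t-(1-\lambda_{t-1})\bar g_t .$$

The entries of $\rho_t$ sum to $\lambda_{t-1}-\lambda_t$. We will prove that they are nonnegative for every data set.

**Algorithm 1: Exact policy sampling**

1. With probability $1-1/N$, draw $2n$ samples of $\mu$ at every pair and estimate every target by $Y$.
2. Otherwise, select $t\ge t_0$, so that each $t$ has overall probability $\lambda_{t-1}-\lambda_t$. Draw $t$ samples in cyclic order.
   - If $t>t_0$, estimate every target by $\rho_t/(\lambda_{t-1}-\lambda_t)$.
   - If $t=t_0$, estimate it by the point mass at one draw from this vector.
3. Return the policy estimates as $\pi_{\rm out}$. Decode the value estimates and combine them by (1) to obtain $Q_{\rm out}$.

### B. Performance bounds

Running time is counted in real arithmetic. Solving a *known* regularized MDP and computing the weights are counted as single steps.

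**Theorem 1.** *For every $\tau>0$ and $P\in\mathcal P_p$, Algorithm 1 halts almost surely and returns a policy $\pi_{\rm out}$ and a vector $Q_{\rm out}$ with the following properties.*

*(a) $\mathbb E\,\pi_{\rm out}=\pi^*$ and $\mathbb E\,Q_{\rm out}=Q^*$. Moreover, $\|Q_{\rm out}\|\le2\max\{\beta,w\tau\}$ always.*

*(b) With probability at least $1-\delta$, we have $|\pi_{\rm out}-\pi^*|\le\epsilon\pi^*$ and $\|Q_{\rm out}-Q^*\|\le w\tau\epsilon$.*

*(c) For an absolute constant $C$, the expected number of calls at each pair is at most*

$$\frac{C\ell^7}{\epsilon^2}\Big(\beta+\frac{\beta^3}{w^2\tau^2}\Big).$$

*The expected running time is polynomial in $d,\beta,1/\tau,1/\epsilon$ and $1/\delta$.*

By (a), an action drawn from $\pi_{\rm out}(\cdot|i)$ has law exactly $\pi^*(\cdot|i)$, and for this one may take $\epsilon=\delta=1$. An agent that makes an independent run for each decision therefore follows the optimal policy exactly.

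**Theorem 2.** *Let $\beta/w\ge2$, $0<\tau\le\beta/w$, $|S|\ge4$ and $|A|=2$, with $\pi_{\rm ref}$ uniform. There is a reward function with the following property. Suppose an algorithm, possibly adaptive, halts almost surely and satisfies $\|\mathbb E\,\pi_{\rm out}-\pi^*\|\le1/500$ for all $P\in\mathcal P_p$. Then for some $P\in\mathcal P_p$ it makes at least $c\beta^3/(w\tau)^2$ expected calls at each of $\lfloor|S|/4\rfloor$ states, where $c>0$ is absolute.*

With two actions, the minimax total cost in this range is thus $\tilde\Theta(|S|\beta^3/(w\tau)^2)$, whether the permitted bias is $1/500$ or zero.

An *exact reduction to discount $\bar\gamma$* is a procedure that, given $(i,a)$, calls the simulator and returns a reward and a next state. Its rewards and expected number of calls must be bounded uniformly over $\mathcal P_p$. The MDP on $S,A$ that it simulates, with discount $\bar\gamma$ and temperature $\tau$, must have the same optimal value function and optimal policies as the original.

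**Theorem 3.** *For $\tau>0$ there is an exact reduction to discount $0$. For $\tau=0$ there is one to every discount in $(1-w+\gamma w,\gamma]$. For $\tau=0$ and a suitable reward function on four states and two actions, there is none to any discount below $1-w+\gamma w$.*

### C. Comparison to Generalized Speedy Q-learning

GSQL treats $\tau=0$ and estimates $V^*+w(Q^*-V^*)$ with error $\tilde O(\beta^2/(w\sqrt m))$ after $m$ relaxed samples per pair. Suppose we want the advantages $Q^*-V^*$ to accuracy $\varepsilon$, and charge order $w$ calls per relaxed sample. That bound then gives $\tilde O(\beta^4/(w^3\varepsilon^2))$ calls per pair.

In the regularized problem, Theorem 1 with $\epsilon=\varepsilon/\tau$ and $\varepsilon\le\tau\le\beta/w$ gives the corresponding accuracy in the policy from $\tilde O(\beta^3/(w^2\varepsilon^2))$ calls, and it has no bias. For Q-values, accuracy $\varepsilon\le w\tau\le\beta$ costs $\tilde O(\beta^3/\varepsilon^2)$, the classical rate of [5]. Unlike GSQL, Algorithm 1 stores an empirical model.

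## IV. Theoretical analysis

We prove Theorem 1 in four steps.

1. **Lemma 1** shows that the weights make polynomials unbiased.
2. **Lemmas 2–4** give analyticity, a variance bound and a tail bound.
3. **Lemmas 5 and 6** show that the coefficients of (2) decay and that $Y$ has tiny relative bias.
4. **Lemma 7** shows that the corrections are nonnegative.

In these lemmas $\mu$ is an arbitrary kernel. The letter $C$ denotes absolute constants that do not depend on $c_1,c_2,c_3$.

A policy $\pi$ acts as the matrix $\Pi q(i)=\sum_a\pi(a|i)q(i,a)$. We write

$$\operatorname{Var}_\Pi q=\Pi|q|^2-|\Pi q|^2,\qquad \sigma^2(v)=\hat\mu|v|^2-|\hat\mu v|^2.$$

Let $Q\in[0,B]^d$ have Gibbs policy $\Pi$, and let $q$ be complex with $\|q\|\le1/4$. Since $\operatorname{Re}\Pi e^q\ge\cos(\|q\|)\,\Pi|e^q|$, the formula $\mathcal M(Q+q)=\mathcal MQ+\log\Pi e^q$ extends $\mathcal M$ holomorphically. Its derivative has norm at most $1/\cos\|q\|\le1+\|q\|^2$. Hence every target satisfies

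$$|F(Q+q)-F(Q)|\le4\|q\|F(Q).\tag{3}$$

For real $Q,Q'\in[0,B]^d$, differentiating $\log F$ gives

$$F(Q')\le e^{2\|Q'-Q\|}F(Q).\tag{4}$$

Finally, put $\Psi(q)=\log\Pi e^q-\Pi q$. Center $q$, and use $|e^x-1-x|\le|x|^2$ and $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. This gives

$$|\Psi(q)|\le2\operatorname{Var}_\Pi q.\tag{5}$$

**Lemma 1.** *We have $|\omega_t|\le4/n$, and $\mathbb E\,\phi(\tilde\mu)=\phi(\mu)$ for every polynomial $\phi$ of degree at most $K$.*

*Proof.* For $|z|\le K/4$,

$$\Big|\sum_{k>K}\frac{z^k}{k!}\Big|\le\frac13\frac{(K/4)^K}{K!}\le\frac13\Big(\frac e4\Big)^K<e^{-K/4}\le|e^z|.$$

So the truncated exponential has no zero in this disc, and $|b_k|\le4/K$. Its logarithm is $z+O(z^{K+1})$. Comparing coefficients gives $\sum_t\omega_t=1$ and $\sum_t\omega_t^m=0$ for $2\le m\le K$.

Let $\psi$ be a linear form. By independence, the $m$th cumulant of $\psi(\tilde\mu)$ is a multiple of $\sum_t\omega_t^m$. Thus $\log\mathbb Ee^{z\psi(\tilde\mu)}=z\psi(\mu)+O(z^{K+1})$, and $\mathbb E\,\psi(\tilde\mu)^m=\psi(\mu)^m$ for $m\le K$. Such powers span the polynomials of degree at most $K$. ∎

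**Lemma 2.** *Put $\theta=1/(16\beta_1^2B)$. Let $\mu'$ be nonnegative with row sums at most one, and suppose $Q\in[0,B]^d$ solves $Q=r'+\gamma_1\mu'\mathcal MQ$. For complex $\xi,\zeta$ with $\|\xi\|,\|\zeta\|\le\theta$, the equation with data $(\mu'+\xi,r'+\zeta)$ has a solution $Q+q$ with $\|q\|\le1/4$. This solution is holomorphic in $(\xi,\zeta)$, and is real when they are real.*

*Proof.* On the ball $\|q\|\le\varrho:=1/(4\beta_1)$, consider

$$q\mapsto\zeta+\gamma_1\xi\mathcal MQ+\gamma_1(\mu'+\xi)\log\Pi e^q .$$

Its Lipschitz constant is at most $\gamma_1(1+\theta)(1+\varrho^2)\le1-1/(2\beta_1)$. It moves $0$ by at most $2B\theta=\varrho/(2\beta_1)$. So it is a contraction of the ball. Its iterates from $0$ are holomorphic, are real for real data, and converge uniformly. ∎

The radius $\theta$ is far smaller than the norm of the sampling error, so Lemma 2 serves only for crude estimates. The sharp estimates use two norms. For a policy $\Pi$, let $G=(I-\gamma_1\Pi\hat\mu)^{-1}$, a nonnegative matrix with row sums $\beta_1$. Let $\Delta v=v-\gamma_1\Pi\hat\mu v$, and define

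$$\|v\|_*=\big\|G|\Delta v|\big\|,\qquad \|q\|_\circ=\max\big\{\|q\|,\ \|G\operatorname{Var}_\Pi q\|^{1/2}\big\}.$$

Note that $\|v\|\le\|v\|_*$, since $v=G\Delta v$.

**Lemma 3.** *For every complex $v$,*

$$\gamma_1^2\,G\big(\Pi\sigma^2(v)+\operatorname{Var}_\Pi(\hat\mu v)\big)\le2\|v\|\,\|v\|_* .$$

*Proof.* The bracket equals $\Pi\hat\mu|v|^2-|\Pi\hat\mu v|^2$. After multiplication by $\gamma_1^2$, it is at most

$$\gamma_1\Pi\hat\mu|v|^2-|v-\Delta v|^2\le-\Delta(|v|^2)+2\|v\|\,|\Delta v|.$$

Apply $G$ and discard the term $-|v|^2$. ∎

Let $V_0=\mathcal MQ_0$, and let $\hat\Pi$ be the Gibbs policy of $Q_0$. The vector $\hat c=\hat\Pi Q_0-V_0$ is a relative entropy, so it is nonnegative. For $\Pi=\hat\Pi$ we have $\Delta V_0=\hat\Pi r-\hat c$. Since $V_0\ge0$ and $G\hat\Pi r\le B$,

$$G\hat c\le B,\qquad\|V_0\|_*\le2B.\tag{6}$$

**Empirical Bernstein inequality.** *Fix $y$, a complex vector $v$ and $L\ge1$. With probability at least $1-Ce^{-L}$,*

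$$|(\hat\mu-\mu)_yv|+|(\tilde\mu-\mu)_yv|\le C\Big(\sigma_y(v)\sqrt{L/n}+\|v\|L/n\Big).\tag{7}$$

With the true standard deviation in place of $\sigma_y$, this is Bernstein's inequality for the real and imaginary parts, using $|\omega_t|\le4/n$. The replacement follows from [24, Theorem 10]. That result states that for $n$ i.i.d. variables in $[0,1]$, the true standard deviation exceeds the sample standard deviation by more than $\sqrt{2L/(n-1)}$ with probability at most $e^{-L}$.

**Lemma 4.** $\mathbb E\,e^{4\|Q_0-Q^\mu\|}\le Cd$.

*Proof.* Let $x=\gamma_1(\hat\mu-\mu)V^\mu$, so that $Q_0-Q^\mu=\gamma_1\hat\mu(V_0-V^\mu)+x$. Let $\Pi^\mu$ be the Gibbs policy of $Q^\mu$. Convexity of $\mathcal M$ gives

$$\Pi^\mu(Q_0-Q^\mu)\le V_0-V^\mu\le\hat\Pi(Q_0-Q^\mu).$$

Hence $\|Q_0-Q^\mu\|\le\|x\|+\max_\Pi X_\Pi$, where $X_\Pi=\|G\Pi|x|\|$ and $\Pi$ ranges over these two policies.

For either policy, $\Delta V^\mu=V^\mu-\Pi Q^\mu+\Pi r-\Pi x$. For $\Pi^\mu$, this is at most $\Pi r+\Pi|x|$. For $\hat\Pi$, convexity shows that it is at least $-\hat c-\Pi|x|$. Since $G\Delta V^\mu=V^\mu\in[0,B]^S$, these one-sided bounds and (6) give $\|V^\mu\|_*\le3B+2X_\Pi$ in both cases.

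Put $\nu=\sqrt{\beta_1L/n}$, and suppose (7) holds for $v=V^\mu$ at every pair. Cauchy–Schwarz and Lemma 3 give

$$X_\Pi\le C\big(\nu\sqrt{B(B+X_\Pi)}+B\nu^2\big).$$

Solving this inequality yields $\|Q_0-Q^\mu\|\le CB(\nu+\nu^2)\le L/8$, because $n\ge c_2\beta_1B^2$. For every $L\ge1$, this fails with probability at most $Cde^{-L}$. Integrating the tail proves the lemma. ∎

From now on the two norms refer to $\Pi=\hat\Pi$. Put $\alpha=c_0\epsilon/K^2$, where $c_0$ is a small absolute constant chosen before $c_2$. Write $\mathcal MQ(z)=\sum_kV_kz^k$.

**Lemma 5.** *There is an event $\mathcal G$ of probability at least $1-e^{-K^3}$ on which, for both $E=\tilde\mu-\hat\mu$ and $E=\mu-\hat\mu$,*

$$\|Q_k\|_\circ\le\alpha4^{-k}\quad\text{and}\quad\|V_k\|_*\le\alpha4^{-k}\qquad(1\le k\le K).\tag{8}$$

*Proof.* Put $x_k=\gamma_1EV_{k-1}$, and let $\Psi_k$ be the coefficient of $z^k$ in $\Psi(\sum_{1\le j<k}Q_jz^j)$. Since $\Psi$ has no linear term, comparing coefficients in (2) gives

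$$V_k=G(\Pi x_k+\Psi_k),\qquad Q_k=\gamma_1\hat\mu V_k+x_k.\tag{9}$$

*Removing the dependence on one pair.* The vector $V_k$ depends on the samples at $y$, but only through $k+1$ scalars. To see this, fix $y$ and $k<K$. Let $\mathcal U$ be the set of $u=(u_0,\dots,u_k)$ with $u_0\in[0,B]$ and complex $|u_j|\le1$ for $j\ge1$. Replace row $y$ of (2) by the equation $Q(z)(y)=\sum_ju_ju^{\,0}z^j$, with $u^0:=1$. Let $V_k^u$ be the $k$th value coefficient of this modified system.

The vector $V_k^u$ is independent of the samples at $y$. The constant term of the modified system is the fixed point of a contraction that preserves $[0,B]^d$. Its other coefficients are determined uniquely, as in (9). Therefore $V_k^u=V_k$ when $u_j=Q_j(y)$ for all $j\le k$.

Suppose $u,u'\in\mathcal U$ and $\|u-u'\|\le\eta\le\theta/4$. Since $\|E\|\le5$, Lemma 2 applies to the modified system with parameter $u+s(u'-u)$, for complex $|z|\le\theta/6$ and $|s|\le\theta/(4\eta)$. Cauchy's estimate in $z$ and Schwarz's lemma in $s$ give

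$$\|V_k^u-V_k^{u'}\|\le8(6/\theta)^k\eta/\theta .$$

Choose $\eta$ so that the right side equals $8^{-K}$. Since $\log(1/\theta)\le CK$, the set $\mathcal U$ has an $\eta$-net of size at most $(CB/\eta)^{2k+1}\le e^{CK^3}$.

Apply (7) conditionally on the other pairs, with $L=CK^3$. Take a union bound over net points, pairs, $k<K$ and the two choices of $E$. This defines $\mathcal G$. Both sides of (7) are $C$-Lipschitz in $v$, as $L\le n$. So on $\mathcal G$, whenever $\|Q_j\|\le1$ for $1\le j\le k$, every pair satisfies

$$|E_yV_k|\le C\Big(\sigma_y(V_k)\sqrt{L/n}+\|V_k\|L/n+8^{-K}\Big).\tag{10}$$

*Induction.* Assume (8) for all indices below $k$. Together with (6), this gives $b:=\|V_{k-1}\|_*\le8B4^{-k}$. Put $\nu=\sqrt{\beta_1L/n}\le1$. By (10) and Lemma 3,

$$\|x_k\|+\big(\beta_1\|G\Pi|x_k|^2\|\big)^{1/2}\le C(b\nu+\beta_18^{-K}).$$

The left side bounds $\|x_k\|_\circ$. By Cauchy–Schwarz, it also bounds $\|G\Pi|x_k|\|$.

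On $|z|=4$, the induction hypothesis gives $\|\sum_{1\le j<k}Q_jz^j\|_\circ\le K\alpha\le1/4$. Cauchy's formula and (5) then give

$$\|G|\Psi_k|\|\le2K^2\alpha^24^{-k}.$$

By (9) and Lemma 3,

$$\|V_k\|_*\le\|G\Pi|x_k|\|+\|G|\Psi_k|\|,\qquad\|Q_k\|_\circ\le\sqrt2\,\|V_k\|_*+\|x_k\|_\circ .$$

Both norms are therefore at most $C4^{-k}(K^2\alpha^2+B\nu+\beta_12^{-K})$. The three contributions are each at most $\alpha4^{-k}/3$, by the choices of $c_0$, $c_2$ and $c_1$ respectively. For the second, note that $B\nu\le C\epsilon/(K^2\sqrt{c_2})$. ∎

**Lemma 6.** *For every kernel and every target, $|\mathbb EY-f(\mu)|\le2^{-K}f(\mu)$. On $\mathcal G$, we have $|Y-f(\mu)|\le\epsilon f(\mu)$, and every decoded value has error at most $\epsilon$.*

*Proof.* Work first on $\mathcal G$, with either choice of $E$. Put $q(z)=\sum_{k=1}^KQ_kz^k$, so that $\|q(z)\|\le K\alpha$ for $|z|\le4$. By (3), for $k\ge1$ the $k$th coefficient of $F(Q_0+q(z))$ has modulus at most $4K\alpha4^{-k}F(Q_0)$. Hence

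$$|\Phi(E)-F(Q_0)|\le2K\alpha F(Q_0),\qquad|\Phi(E)-F(Q_0+q(1))|\le4^{-K}F(Q_0).\tag{11}$$

In particular, $Y=\operatorname{Re}\Phi(\tilde\mu-\hat\mu)$ on $\mathcal G$.

Now take $E=\mu-\hat\mu$. The residual of $Q_0+q(z)$ in (2) is holomorphic and bounded by $CB$ on $|z|\le4$. It vanishes to order $K+1$ at $0$, so it is at most $CB4^{-K}$ at $z=1$. At that point (2) is the true Bellman equation, and $q(1)$ is real. The contraction property gives

$$\|Q_0+q(1)-Q^\mu\|\le C\beta_1B4^{-K}.$$

Thus $\|Q_0-Q^\mu\|\le\alpha$. The claims on $\mathcal G$ now follow from (3), (8) and (11). We also obtain

$$|\Phi(\mu-\hat\mu)-f(\mu)|\le C\beta_1B4^{-K}f(\mu)\quad\text{on }\mathcal G.\tag{12}$$

Given $\hat\mu$, the map $\Phi$ is a real polynomial of degree at most $K$. By Lemma 1,

$$\mathbb EY-f(\mu)=\mathbb E\big[Y-\operatorname{Re}\Phi(\tilde\mu-\hat\mu)\big]+\mathbb E\big[\Phi(\mu-\hat\mu)-f(\mu)\big].$$

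On $\mathcal G$, the first bracket vanishes and the second obeys (12). For all data, Lemma 2 and (3) give $|\Phi(E)|\le4(6/\theta)^KF(Q_0)$. By (4), Cauchy–Schwarz and Lemma 4, the complement of $\mathcal G$ therefore contributes at most

$$C(6/\theta)^K\sqrt d\,e^{-K^3/2}f(\mu)\le e^{CK^2-K^3/2}f(\mu).$$

For large $c_1$, the total is at most $2^{-K}f(\mu)$. ∎

Since $\log N=O(\ell+\log K)$ for fixed $c_2,c_3$, we can choose $c_1$ so that $2^{-K}\le N^{-2}$. The bias bound holds at every kernel, including every empirical one. This lets us turn it into an inequality valid for every data set.

**Lemma 7.** *For every data set and every $t\ge t_0$, we have $g_t>0$ and $\rho_t\ge0$. Moreover, $\bar g_{t_0}\le(1+\frac1{4N})g_{t_0}$.*

*Proof.* Fix one entry of one target, so that $f$ is a positive scalar function on the set of kernels. Put $\|\phi\|_f=\max_\mu|\phi(\mu)|/f(\mu)$. Here $\lesssim$ hides factors $(nd)^C$, and $c_3$ is chosen so that $\sqrt N$ dominates them. Derivatives are taken in directions with zero row sums.

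*Derivative bounds.* Put $\Lambda=8/\theta\lesssim1$. Lemma 2, (3) and Cauchy's estimate give

$$|D^jf(\mu)[\xi_1,\dots,\xi_j]|\le\Lambda^jf(\mu)\prod_{l=1}^j|\xi_l|_1\qquad(1\le j\le4).\tag{13}$$

Consequently $f(\mu')\le e^{\Lambda|\mu'-\mu|_1}f(\mu)$, and $g_t\ge f(\hat\mu^t)/2>0$.

Let $\mathcal H$ be the space of polynomial functions of the kernel with degree at most $2n$ in each row. It contains $h(\mu):=\mathbb E_\mu Y$. Markov's inequality [25] states that a polynomial of degree $m$, bounded by $1$ on an interval of length $l$, has derivative at most $2m^2/l$ there.

Apply this to $\phi\in\mathcal H$ along the segment $\mu+s\chi_{y,j}$, $0\le s\le1/(2\Lambda)$. This segment consists of kernels, and $|\phi|\le e\|\phi\|_ff(\mu)$ on it. Any $\xi$ with zero row sums equals $\sum_{y,j}\xi_y(j)\chi_{y,j}$, so $\|D\phi[\xi]\|_f\lesssim|\xi|_1\|\phi\|_f$. Since $D\phi[\xi]\in\mathcal H$, a second application gives

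$$\|D^2\phi[\xi,\xi]\|_f\lesssim|\xi|_1^2\,\|\phi\|_f.\tag{14}$$

*The case $t=t_0$.* Let $\xi=\hat\mu^{t_0}-\mu$ and $T\phi(\mu)=\mathbb E_\mu\phi(\hat\mu^{t_0})$. Hoeffding's lemma and Jensen's inequality give $\mathbb E\exp(2\sqrt N|\xi|_1/d^2)\le4$. Hence $\mathbb E\,|\xi|_1^je^{\Lambda|\xi|_1}\lesssim N^{-j/2}$ for $j=2,3$. Taylor's theorem, with (13) and (14), now yields

$$\|T\phi-\phi\|_f\lesssim\frac{\|\phi\|_f}N\quad(\phi\in\mathcal H),\qquad\Big\|Tf-f-\frac1{2N}\sum_y\mathcal L_yf\Big\|_f\lesssim N^{-3/2}.\tag{15}$$

Multinomial moments of order $m$ are polynomials of degree at most $m$, so $T$ maps $\mathcal H$ into itself. By (15) it is invertible there, and the Neumann series gives

$$\|T^{-1}h-(2h-Th)\|_f\lesssim N^{-2}.$$

Both $(T^{-1}h)(\hat\mu^{t_0})$ and $\bar g_{t_0}$ are functions of the counts, and both have mean $h(\mu)$ for every $\mu$. The probabilities of distinct count arrays are linearly independent functions of $\mu$. So the two statistics agree on every data set.

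Lemma 6 gives $\|h-f\|_f\le N^{-2}$. Since $Tf\le2f$, also $\|Th-Tf\|_f\le2N^{-2}$. Replacing $h$ by $f$ and using (15), we get

$$|\bar g_{t_0}-g_{t_0}|\lesssim N^{-3/2}g_{t_0}.$$

This proves $\bar g_{t_0}\le(1+\frac1{4N})g_{t_0}$, and hence $\rho_{t_0}\ge0$.

*The case $t>t_0$.* Suppose the pair $y$ sampled last now has $m+1$ samples. Deleting a random one moves $\hat\mu^t$ by $-\chi_{y,J}/m$, where $J\sim\hat\mu^t_y$ and $\chi$ is evaluated at $\hat\mu^t$. This displacement has mean zero.

By (13), the average change in $f$ is $\mathcal L_yf/(2m^2)$, up to an error $\lesssim m^{-3}f$. The average change in each $\mathcal L_{y'}f$ has modulus $\lesssim m^{-2}f$. All counts are at least $m$, and $1/m-1/m^2=1/(m+1)+O(m^{-3})$. The second-order terms therefore cancel, leaving

$$|\bar g_t-g_t|\lesssim m^{-3}f(\hat\mu^t)\lesssim t^{-3}g_t.$$

On the other hand, $\lambda_{t-1}-\lambda_t\ge\frac34\sqrt N\,t^{-5/2}$. Thus $\rho_t\ge(\lambda_{t-1}-\lambda_t)g_t-|\bar g_t-g_t|\ge0$. ∎

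**Proof of Theorem 1.** By Lemma 7, every estimate is a probability vector. Each decoded value therefore lies in $[-2B,2B]$, and (1) gives the bound on $Q_{\rm out}$.

By exchangeability, $\mathbb E\bar g_{t_0}=\mathbb EY$ and $\mathbb E\bar g_t=\mathbb Eg_{t-1}$ for $t>t_0$. The mean of the estimate of a target telescopes:

$$\Big(1-\frac1N\Big)\mathbb EY+\sum_{t\ge t_0}\mathbb E\rho_t=\lim_{t\to\infty}(1-\lambda_t)\mathbb Eg_t=f(\mu).$$

The last equality follows from the law of large numbers and bounded convergence. Decoding is affine, so (a) follows.

Part (b) follows from Lemma 6 and (1), since $1/N+e^{-K^3}\le\delta$.

Step 2 contributes an expected number of relaxed samples per pair of at most

$$\frac2d\sum_{t\ge t_0}t(\lambda_{t-1}-\lambda_t)=\frac2d\Big(\frac{t_0}N+\sum_{t\ge t_0}\lambda_t\Big)\le5.$$

The expected number of calls per pair is therefore at most $10w(2n+5)$. Since $\beta_1\le3\beta/w$, this is the bound in (c).

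It remains to bound the running time. Recursion (9) computes $Y$ and $\mathcal L_yf$ in polynomial time. For $t>t_0$, the average $\bar g_t$ has at most $|S|$ distinct terms.

For $t=t_0$, we draw from the normalized $\rho_{t_0}$ without computing $\bar g_{t_0}$. A coin of bias $\bar g_{t_0}(a)$ is obtained by running $Y$ on a random selection of the stored samples and flipping a coin of bias $Y(a)$. This needs no simulator calls. Propose $a\sim g_{t_0}$, and use the linear factory to reject it with probability

$$\frac{(1-1/N)\,\bar g_{t_0}(a)}{(1-1/(2N))\,g_{t_0}(a)}\le1-\frac1{4N}.$$

If the multiplier of $\bar g_{t_0}(a)$ is at most one, a single flip suffices. An accepted outcome has law proportional to $\rho_{t_0}$. The expected number of proposals is at most $2N$, and each uses at most $1+38N|A|$ expected flips. This is polynomial in the stated parameters. ∎

**Proof of Theorem 2.** Take $p_1=p$, so that $\beta_1=\beta/w$ and $\gamma_1\ge1/2$. We specify $\mu$ and let $P(\cdot|i,a)=pe_i+(1-p)\mu(\cdot|i,a)$.

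Use $\lfloor|S|/4\rfloor$ disjoint copies of the following four states, and make any remaining states absorbing.

- State 4 is absorbing, with reward $0$.
- In states 2 and 3, both actions earn $1$. They move to state 4 with probability $\eta=1/(4\beta_1)$, and otherwise stay.
- In state 1, both actions earn $0$. One leads to state 2 and the other to state 3.

Then $\pi^*(\cdot|1)$ is uniform. In one copy, change the probability at state 2 to $\eta'=\eta(1+\tau/\beta_1)\le2\eta$. The relaxed value of that state falls by

$$\frac1{1-\gamma_1+\gamma_1\eta}-\frac1{1-\gamma_1+\gamma_1\eta'}\ge\frac{2\gamma_1\tau}{15}.$$

The two Q-values at state 1 now differ by at least $\tau/30$, so the optimal action probabilities move by more than $1/125$. The laws of an action drawn from $\pi_{\rm out}(\cdot|1)$ under the two kernels differ by at least $1/250$. By Pinsker's inequality, their relative entropy is at least $2/250^2$.

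A call at the changed state has relative entropy at most

$$\frac{2(1-p)(\eta'-\eta)^2}{\eta'}\le\frac{\tau^2}{2w\beta_1^3}=\frac{w^2\tau^2}{2\beta^3},$$

and other calls have none. By the chain rule and data processing, the expected number of calls at that state under the unchanged kernel is at least $c\beta^3/(w\tau)^2$. This applies to every copy. ∎

**Proof of Theorem 3.** For $\tau>0$, return the reward $Q_{\rm out}(i,a)$ and any next state. For $\tau=0$, use the relaxed MDP with any $p_1<p$ and rewards $w_1R$. The factory of Section II then has positive slack, and so has bounded expected cost.

For the lower bound, let states 3 and 4 be absorbing, with rewards $1$ and $0$. States 1 and 2 have reward $0$ and stay put with probability $p$. Otherwise they move as follows.

- From state 1, action $a$ leads to state 2 and action $b$ leads to state 4.
- From state 2, action $a$ leads to state 3 with probability $x\in(1/4,3/4)$, and action $b$ does so with probability $1/2$. The remaining probability goes to state 4.

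With $\gamma_1=1-w+\gamma w$,

$$V^*(2)=\gamma_1\beta\max\{x,1/2\},\qquad V^*(1)=\gamma_1V^*(2),$$

and $a$ is optimal at state 1. Each call can be simulated with at most one flip of a coin of bias $x$.

Let $Z$ be a bounded output of a procedure that makes $J$ flips, where $\sup_x\mathbb E_xJ<\infty$. We claim that $\mathbb E_xZ$ is continuously differentiable. Let $U$ be the derivative in $x$ of the log-likelihood of the first $J\wedge m$ flips. The polynomial $\mathbb E_x[Z\mathbf 1\{J\le m\}]$ has second derivative $\mathbb E_x[Z\mathbf 1\{J\le m\}(U^2+U')]$. Wald's identities give

$$\mathbb E_xU^2=\mathbb E_x|U'|=\frac{\mathbb E_x(J\wedge m)}{x(1-x)}.$$

So these polynomials have uniformly bounded second derivatives. They converge uniformly to $\mathbb E_xZ$, which proves the claim.

The mean reward $\bar r$ and the transition probabilities $\bar P_j$ of any exact reduction at $(1,a)$ are therefore continuously differentiable in $x$. They satisfy

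$$V^*(1)=\bar r+\bar\gamma\sum_j\bar P_jV^*(j).$$

At $x=1/2$, the derivative of $V^*(2)$ jumps by $\gamma_1\beta$, and that of $V^*(1)$ jumps by $\gamma_1^2\beta$. Equating the jumps on the two sides gives $\gamma_1=\bar\gamma(\gamma_1\bar P_1+\bar P_2)\le\bar\gamma$. ∎

## V. Conclusion and Future Work

In a finite regularized MDP, acting exactly optimally from samples costs, per decision, only logarithmic factors more than acting roughly optimally in the worst case. Self-loops reduce this cost by $w^2$. Without regularization, the kinks of the value function stop exact simulation at the contraction factor used by GSQL.

Several questions remain. Our lower bound uses two actions, and adaptive allocation may improve the total cost when $|A|$ is large. We have not optimized the logarithmic factors or the running time, and we make no claim about practical performance. It is also open whether a model-free method can achieve the same guarantee, and whether one run can supply an entire exactly optimal trajectory at the cost of a single decision.
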